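# Estimation Error for the Intercept with Fixed Category Size

Claude

*Autonomous unpublished manuscript*

## 1 Many Groups

We observe independent matrices $X_1,\dots,X_K\in\mathbb R^{p\times n}$, one for each category. The columns of $X_k$ are i.i.d. $\mathcal N_p(0,\Omega_k^{-1})$, and the precision matrices follow the intercept model of Hu (2021):

$$\Omega_k=\Theta_0+u_k\Theta_r\ \ (k\in I_r),\qquad \sum_{k\in I_r}u_k=0\ \ (r\in[R]),\qquad \tfrac12I\preceq\Omega_k\preceq2I.\tag{1}$$

The partition $I_1,\dots,I_R$ of $[K]$, the loadings $u_k$ and the matrices $\Theta_r$ are unknown. Groups may be empty. We omit the normalization of the loadings, which only fixes the scale of $\Theta_r$. The target is the intercept $\Theta_0=K^{-1}\sum_k\Omega_k$. **All rates are for fixed $n,p,R$ and $K\to\infty$.**

**Notations.**

1. The minimax risk over (1) is $\mathcal M_K=\inf_{\hat\Theta_0}\sup\mathbb E\|\hat\Theta_0-\Theta_0\|_F^2$. Its exponent is $\alpha(n,p,R)=\liminf_K(-\log\mathcal M_K)/\log K$. The submodel $\Omega_k\equiv\theta I$ gives $\alpha\le1$.
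2. $\mathrm{Sym}_p$ is the space of symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}AB$. One category has density $f_\Omega(X)=(2\pi)^{-np/2}(\det\Omega)^{n/2}e^{-\langle\Omega,XX^\top\rangle/2}$. For a signed measure $\nu$, put $f_\nu=\int f_\Omega\,d\nu$.
3. A *form* is a homogeneous polynomial, complex unless called real. Its *border rank* is the least $b$ such that it is a limit of sums of $b$ like powers of linear forms. Border rank does not increase under homogeneous constant-coefficient differential operators, or on taking a homogeneous part after an affine substitution.
4. A form on $\mathrm{Sym}_p$ is *$n$-null* if it is nonzero and vanishes on all matrices of rank at most $n$. We write $w(n)$ for the least $w$ such that, for some $p$, an $n$-null form has degree and border rank at most $w$.
5. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $n,p,R$.

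**Theorem 1.** *Let $n\ge1$ and $b_n=2^n(n+1)!$.*

*(a) Suppose $p>n$ and $R\ge(n+2)b_n$. There is $c=c(n,R)>0$ such that, for all large $K$,*

$$\inf_{\hat\Theta_0}\sup\ \mathbb P\Big(\|\hat\Theta_0-\Theta_0\|_F^2\ge c\,K^{-(n+1)/\lfloor R/b_n\rfloor}\Big)\ge\frac14 .$$

*This holds even if $\Theta_0$ is known to be diagonal and $\|\Theta_r\|_0\le3(n+1)$ for all $r\in[R]$.*

*(b) If $R\ge(w(n)+1)^3$, then $\alpha(n,p,R)<1$ for some $p$.*

**Remark 1.** Hu (2021, Lemmas 1 and 2) states the squared error $s_0\log p/(nK)$ for a local minimizer, where $s_0$ is the sparsity of $\Theta_0$. The accompanying heuristic is that all $nK$ observations inform the intercept. By Theorem 1(a), no estimator has this guarantee for all $K$, even with a constant depending on $n,p,R$. For example, $n=1$, $p=2$ and $R=12$ force a squared error of order at least $K^{-2/3}$.

The later sections show how sharp this is.

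- If $(n+1)(n+2)R<2^n$, the rate $1/K$ is attainable up to logarithms (Theorem 2).
- For fixed $p>n\ge2$, the exponent $\alpha$ has exact order $1/R$ as $R\to\infty$ (Theorems 1 and 3).
- The critical number of groups, in the worst case over $p$, is $2^{O(n)}$ if and only if the determinant has singly exponential border rank (Theorem 4).

**Remark 2.** The average of several precision matrices is the common component in Lee and Liu (2015) and Sun and Xia (2024), whose guarantees need large $n$. The entrywise bound in Proposition 1 of the latter contains a term $s\log p/n$, with $s$ the column sparsity, which does not decrease with $K$. Zhao et al. (2024) give a lower bound of order $s\log p/(nK)$ for an $s$-sparse shared component.

Our proof uses moment matching, as Heinrich and Kahn (2018) and Wu and Yang (2020) do for finite mixtures. Their slow rates concern the whole mixing distribution, whereas ours concerns only its mean. Ishwaran (1999) gives other failures of the parametric rate in mixtures of exponential families. We know of no earlier result locating the number of groups at which the rate for the intercept changes.

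*Proof of Theorem 1.* Both parts come from one construction. For $\Omega_*$ with spectrum in $(\frac12,2)$, let $X\sim f_{\Omega_*}$ and $T=-XX^\top/2$. Suppose we have:

- a real $n$-null form $P$ of degree $j$ with $\mathbb E\nabla P(T)\ne0$;
- integers $b\ge1$ and $m\ge j$, a number $\gamma\in[0,1)$ and, for every small $\epsilon>0$, a real form

$$P_\epsilon=\sum_{i=1}^bc_i\langle B_i,\cdot\rangle^j=\epsilon^\gamma P+O(\epsilon^{m+1-j}),\qquad |c_i|,\ \|B_i\|_F\le C.\tag{2}$$

Rank-one matrices span $\mathrm{Sym}_p$, so $j\ge2$. We claim that $b(m+1)$ groups force a squared error of at least $cK^{-(j+\gamma)/(m+1)}$ with probability at least $1/4$.

*Step 1: a perturbation that moves the mean but barely moves the density.* Put $\omega(W)=\mathbb Ee^{\langle W,T\rangle}$, so that

$$F_X(W):=f_{\Omega_*+W}(X)/f_{\Omega_*}(X)=e^{\langle W,T\rangle}/\omega(W).$$

For a small constant $\eta>0$ and functions $F$ smooth near $0$, define

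$$\Lambda(F)=\eta\sum_ic_i\frac{d^j}{dv^j}\Big[\big(F(\epsilon vB_i)-F(0)\big)\,\omega(\epsilon vB_i)\Big]_{v=0}.$$

Put $\Delta=\eta\epsilon^j\,\mathbb E\nabla P_\epsilon(T)$. Differentiation gives

$$\Lambda(1)=0,\qquad\Lambda(\langle A,\cdot\rangle)=\langle A,\Delta\rangle,\qquad\Lambda(F_X)=\eta\epsilon^j\big(P_\epsilon(T)-\mathbb EP_\epsilon(T)\big).\tag{3}$$

By (2), $\|\Delta\|_F\asymp\epsilon^{j+\gamma}$. Since $T$ has rank at most $n$, we have $P(T)=0$, and hence $|\Lambda(F_X)|\le C\epsilon^{m+1}(1+\|T\|_F)^j$.

*Step 2: realizing the perturbation by centered groups.* Write $\Delta=\epsilon\delta D$ with $\|D\|_F=1$, so that $\delta=O(\epsilon)$. Put $B_{il}=B_i+lD$. Consider the integer triples $(i,l,u)$ with $i\in[b]$, $0\le l\le m$ and $|u|\le m$, and let $a_0$ be the reciprocal of their number. We find weights $a_{ilu}$ such that

$$|a_{ilu}|\le a_0/2,\qquad\sum_ua_{ilu}=\sum_uu\,a_{ilu}=0,\tag{4}$$

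and such that every polynomial $F$ of degree at most $m$ satisfies

$$\sum_{i,l,u}(a_0+a_{ilu})F(\Delta+\epsilon uB_{il})=\sum_{i,l,u}a_0F(\epsilon uB_{il})+\Lambda(F).\tag{5}$$

For affine $F$, (5) follows from (3) and (4). We may therefore assume that $F$ and $\nabla F$ vanish at $\Delta$. Then $(v,z)\mapsto F(\Delta+\epsilon vB_i+\epsilon zD)$ lies in the space $\mathcal Q$ of bivariate polynomials whose terms have degrees $2,\dots,m$. It suffices that, for each $i$ and all $h\in\mathcal Q$,

$$\begin{aligned}\sum_{l,u}a_{ilu}h(u,lu)={}&a_0\sum_{l,u}\big[h(u,lu-\delta)-h(u,lu)\big]\\&+\eta c_i\frac{d^j}{dv^j}\Big[\big(h(v,-\delta)-h(0,-\delta)\big)\omega(\epsilon vB_i)\Big]_{v=0}.\end{aligned}$$

The right side is a functional on $\mathcal Q$ of norm $O(\delta+\eta)$.

Arrays obeying the two equations in (4) represent every functional on $\mathcal Q$. Indeed, suppose they all annihilate $h$. Then each polynomial $u\mapsto h(u,lu)$ is affine on $2m+1$ points, hence affine, hence zero. Each homogeneous part of $h$ then vanishes on $m+1$ lines, so $h=0$.

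A right inverse depending only on $m$ now gives $|a_{ilu}|\le C(\delta+\eta)$. This proves (4) and (5) for small $\eta$ and $\epsilon$.

*Step 3: comparing the mixtures.* Let $\mu$ put mass $a_0$ at each point $\Omega_*+\epsilon uB_{il}$. Let $\mu'$ put mass $a_0+a_{ilu}$ at $\Omega_*+\Delta+\epsilon uB_{il}$. Apply (5) to the degree-$m$ Taylor polynomial of $F_X$ at $0$. Since $m\ge j$, $\Lambda$ takes the value $\Lambda(F_X)$ on it. Adding the Taylor remainder gives

$$|f_{\mu'}-f_\mu|\le C\epsilon^{m+1}(1+\|T\|_F)^{m+1}e^{C\epsilon\|T\|_F}f_{\Omega_*}.$$

Also $f_\mu\ge ce^{-C\epsilon\|T\|_F}f_{\Omega_*}$, so $\chi^2(f_{\mu'}\|f_\mu)\le C\epsilon^{2m+2}$. Take $\epsilon=cK^{-1/(2m+2)}$ with $c$ small. The $K$-fold products are then within $1/4$ in total variation.

*Step 4: exact centering.* Under either set of weights, draw $K$ independent triples $(i,l,u)$. Treat $(i,l)$ as the group, $\epsilon B_{il}$ as its matrix and $u$ as the loading. Subtract from each loading its group average $\bar u_r$. For small $\epsilon$ the result satisfies (1), with intercept exactly $\Omega_*$ or exactly $\Omega_*+\Delta$.

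Given the groups, the original loadings are independent, bounded and centered, by (4). The expected Kullback–Leibler divergence caused by the subtraction is therefore at most

$$C\epsilon^2\,\mathbb E\sum_r|I_r|\,\bar u_r^2\le C\epsilon^2.$$

By Pinsker's inequality, the laws of the data under these two priors on (1) are within $1/4+O(\epsilon)\le1/2$ in total variation. Under one of the priors, any estimator thus errs by at least $\|\Delta\|_F/2$ with probability at least $1/4$. The claim follows.

*Step 5: part (a).* It suffices to treat $p=n+1$, since we can append independent standard normal coordinates. Take $\Omega_*=I$, $P_\epsilon=P=\det$, $j=n+1$, $\gamma=0$ and $m+1=\lfloor R/b_n\rfloor$. Then

$$\mathbb E\nabla P(T)=\mathbb E\operatorname{adj}T=(-1/2)^n\,n!\,I,$$

so both intercepts are diagonal. To each of the $(n+1)!$ terms of the determinant, apply the identity (Fischer, 1994)

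$$z_1\cdots z_j=\frac1{2^{j-1}j!}\sum_{\sigma\in\{\pm1\}^j,\ \sigma_1=1}\sigma_1\cdots\sigma_j\,(\sigma_1z_1+\dots+\sigma_jz_j)^j.$$

This gives (2) with $b=b_n$ and $\|B_i\|_0\le2(n+1)$. Hence $\|B_{il}\|_0\le3(n+1)$.

*Step 6: part (b).* Start with a form attaining $w=w(n)$, scaled so that its real part is nonzero. That real part is $n$-null. The real part of a $j$-th power of a complex linear form is a real combination of $j+1$ real powers. So we have a real $n$-null form that is a limit of real combinations of $b=w(w+1)$ powers.

Among its partial derivatives of all orders, including order zero, choose an $n$-null one $P$ of least degree $j$. Then $X\mapsto\nabla P(T)$ is not identically zero.

Some $\Omega_*$ satisfies $\mathbb E\nabla P(T)\ne0$. Otherwise $\int\nabla P(T)e^{\langle\Omega,T\rangle}dX$ would vanish on an open set, and differentiating in $\Omega$ would give $\int\|\nabla P(T)\|_F^2e^{\langle\Omega,T\rangle}dX=0$.

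Consider the infimum of $\max_i|c_i|$ over all approximations $\sum_{i\le b}c_i\langle B_i,\cdot\rangle^j$ of $P$ with error at most $\rho$ and $\|B_i\|_F\le1$. It is a finite semialgebraic function of $\rho$. It is therefore less than $\rho^{-q}$ for some $q>0$ and all small $\rho$ (Bochnak et al., 1998, Section 2.6).

Multiply such an approximation by $\rho^q$ and set $\rho^{q+1}=\epsilon$. This gives (2) with $m=j$ and $\gamma=q/(q+1)$. At most $w(w+1)^2$ groups are used, and $\alpha\le(j+\gamma)/(j+1)<1$. □

## 2 Few Groups

We estimate the intercept through the minimum distance problem

$$\min_{\mu'}\ \|\tilde f-f_{\mu'}\|_2\qquad\text{s.t.}\quad\mu'=\frac1K\sum_k\delta_{\Omega_k'},\quad(\Omega'_1,\dots,\Omega'_K)\text{ satisfies (1)}.\tag{6}$$

**Notations.**

1. $\tilde f$ is the inverse Fourier transform of the empirical characteristic function of $X_1,\dots,X_K$, truncated to the ball of radius $\log K$.
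2. $\hat\mu$ solves (6) to within $K^{-1/2}$, and $\hat\Theta_0=\int\Omega\,d\hat\mu$. Choosing from a countable dense set makes $\hat\mu$ measurable.
3. $\mathcal C=\{\frac12I\preceq\Omega\preceq2I\}$ and $\mathcal C^+=\{\frac14I\preceq\Omega\preceq4I\}$.
4. A *binary form* is a form in two linear forms. $\mathcal B_{N,j}$ is the closure of the set of sums of $N$ binary forms of degree $j$ on $\mathrm{Sym}_p$. As the closure of the image of a complex polynomial map, it is an algebraic set.
5. Condition $(\mathrm H_N)$ says that no $\mathcal B_{N,j}$ with $j<N$ contains an $(n-1)$-null form. Condition $(\mathrm H_1)$ always holds.

**Theorem 2.** *Let $n\ge2$, and suppose that $(n+1)(n+2)R<2^n$ or $4R^2<w(n-1)$. Then, for every fixed $p$ and all large $K$,*

$$\sup\mathbb E\|\hat\Theta_0-\Theta_0\|_F^2\le C(\log K)^C/K.$$

**Remark 3.** The bound needs no sparsity and no separation between groups, and $p$ may exceed $n$. For instance, $n=20$ suffices for $R\le2269$. The constants are not explicit, and we make no claim that (6) can be solved efficiently.

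The likelihood problem of Hu (2021) does not give this rate. For $p=R=1$ and $n\ge3$, its minimizer has intercept $K^{-1}\sum_kn/\|X_k\|^2$, whose mean is $n\Theta_0/(n-2)$. This is the incidental parameter bias of Neyman and Scott (1948).

*Proof of Theorem 2.* Put $N=2R$. We first show that either hypothesis implies $(\mathrm H_N)$.

The derivatives of order at most $n$ of a binary form span at most $(n+1)(n+2)/2$ dimensions. A bound on dimension survives limits, so those of a form in $\mathcal B_{N,j}$ span at most $(n+1)(n+2)R$ dimensions. Under the first hypothesis, Lemma 3 below gives $(\mathrm H_N)$.

A binary form of degree $j<N$ is a sum of $N$ powers, so forms in $\mathcal B_{N,j}$ have border rank at most $4R^2$. The second hypothesis thus gives $(\mathrm H_N)$ too.

Let $\mu=K^{-1}\sum_k\delta_{\Omega_k}$. The empirical characteristic function is unbiased for that of $f_\mu$, with variance at most $1/K$. The characteristic function of $f_\mu$ has Gaussian decay. Hence, by Plancherel's theorem, $\epsilon=2\|\tilde f-f_\mu\|_2+K^{-1/2}$ satisfies

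$$\|f_{\hat\mu}-f_\mu\|_2\le\epsilon,\qquad\mathbb E\epsilon^2\le C(\log K)^{np}/K.\tag{7}$$

The measure $\hat\mu-\mu$ lies on $N$ lines. If $\epsilon$ is small, Lemma 1 gives $\|\hat\Theta_0-\Theta_0\|_F\le C\epsilon(\log K)^C$. Otherwise the same bound holds because $\mathcal C$ is bounded. Now apply (7). □

**Lemma 1.** *Assume $(\mathrm H_N)$. Let $\nu$ be a signed measure on $\mathcal C^+$, of total variation at most $2$, supported on a union $Z$ of $N$ lines. If $\|f_\nu\|_2\le\epsilon\le c$, then*

$$\Big\|\int\Omega\,d\nu\Big\|_F\le C\epsilon\log^C(1/\epsilon).$$

*Here $c,C$ depend only on $n,p,N$.*

*Proof.* Fix an entry $\Omega_e$. Put $g=\int\Omega_ef_\Omega\,d\nu$ and $\ell=\log(1/\epsilon)$. We must bound $\int g\,dX$.

The functions $f_\nu,g$ and their Fourier transforms are bounded by $Ce^{-|\cdot|^2/8}$. Splitting the Fourier inversion integral at radius $\ell$ gives, for each fixed multi-index $\beta$,

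$$\|\partial^\beta f_\nu\|_\infty\le C\epsilon\ell^C.\tag{8}$$

This estimate uses neither the lines nor $(\mathrm H_N)$.

Write $X=(x,Y)$, with $x$ the first column. Define polynomials $H_\beta$ by $\partial_Y^\beta f_\Omega=H_\beta(Y;\Omega)f_\Omega$. We may write the lines as $A_i+\mathbb RB_i$, with $A_i\in\mathcal C^+$ and $\|B_i\|_F=1$. Put $t=x^\top\Omega x$ and $Q(x)=\prod_ix^\top B_ix$. If $Q(x)\ne0$, every $\Omega\in Z$ equals one of

$$\Gamma_i=A_i+\frac{t-x^\top A_ix}{x^\top B_ix}\,B_i,\qquad i\in[N].$$

Substitute these into Lemma 2 and clear denominators. For some integer $k\le C$,

$$Q(x)^k\,\Omega_e=\sum_{l,|\beta|\le C}d_{l\beta}(X)\,t^lH_\beta(Y;\Omega)\qquad(\Omega\in Z),$$

where the polynomials $d_{l\beta}$ have degrees and coefficients bounded by $C$.

With $\mathcal E=-x\cdot\nabla_x$, we have $(\mathcal E+2l)(t^lH_\beta f_\Omega)=t^{l+1}H_\beta f_\Omega$. Thus $t^lH_\beta f_\Omega$ is obtained from $f_\Omega$ by a differential operator with polynomial coefficients that does not depend on $\Omega$. Integrating against $\nu$ and using (8), we get

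$$|Q(x)|^k|g(X)|\le C(1+|X|)^C\epsilon\ell^C.\tag{9}$$

It remains to divide by $Q$. Let $G=\|g\|_\infty$, and suppose $G>\epsilon$. The maximum is then attained at some $X_0=(x_0,Y_0)$ with $|X_0|\le\ell$.

Let $\chi$ be a Schwartz function whose Fourier transform equals $1$ on the unit ball, and put $\chi_\ell=\ell^{np}\chi(\ell\,\cdot)$. Splitting $g=g*\chi_\ell+(g-g*\chi_\ell)$ gives $\|\nabla g\|_\infty\le C\ell G+C\epsilon$. Hence $|g|\ge G/2$ within distance $\rho=c/\ell$ of $X_0$.

The top homogeneous part of $z\mapsto Q(x_0+\rho z)$ is $\rho^{2N}Q(z)$. The norm of $Q$ is bounded below, by compactness of the set of $(B_1,\dots,B_N)$. So $|Q|\ge c\rho^{2N}$ somewhere in that ball, and (9) gives $G\le C\epsilon\ell^C$. This also holds if $G\le\epsilon$. Finally, $|\int g|\le C\ell^{np}G+C\epsilon$. □

**Lemma 2.** *Assume $(\mathrm H_N)$. For every union $Z$ of $N$ lines and every entry $\Omega_e$, there are polynomials $c_\beta$ such that*

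$$\Omega_e=\sum_{|\beta|\le C}c_\beta(\Gamma_1,\dots,\Gamma_N,Y)\,H_\beta(Y;\Omega)\quad\text{whenever }\Omega\in Z\cap\{\Gamma_1,\dots,\Gamma_N\}.$$

*Their degrees and coefficients are bounded by $C=C(n,p,N)$, uniformly in $Z$.*

*Proof.* We first encode $Z$ by a bounded parameter. Consider linear functionals $\lambda$ on the polynomials in $\Omega$ of degree less than $N$, using their values on monomials as coordinates. For a set $S$ of such monomials and a complex array $y$, let $V(y)$ consist of the functionals annihilating

$$m-\sum_{m'\in S}y_{mm'}m'\qquad(m\notin S,\ \deg m<N).\tag{10}$$

The span of the evaluations at points of $Z$ equals some $V(y)$ with all $|y_{mm'}|\le1$. To see this, choose $S$ to maximize the absolute value of a maximal minor of a basis matrix, and apply Cramer's rule. There are finitely many $S$, so we may fix one.

Put $P_{\lambda,j}(T)=\lambda(\langle\Omega,T\rangle^j)$. Let $\mathcal Y$ be the set of $y$ such that $P_{\lambda,j}\in\mathcal B_{N,j}$ for all $\lambda\in V(y)$ and $j<N$. This set is algebraic, because $\lambda$ depends polynomially on $y$ and on its coordinates in $S$. It contains every array arising from a union of $N$ lines, because each line contributes one binary form to $P_{\lambda,j}$.

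Let $\mathcal O$ be the ring of polynomial functions of $(y,\Gamma,Y)\in\mathcal Y\times\mathrm{Sym}_p(\mathbb C)^N\times\mathbb C^{p\times(n-1)}$. Let $\mathcal J\subset\mathcal O[\Omega]$ be the ideal generated by (10) and by all products of entries $\prod_{i=1}^N(\Omega-\Gamma_i)_{e_i}$. These products reduce every monomial of degree $N$ to lower degree. Hence

$$M=\mathcal O[\Omega]\Big/\Big(\mathcal J+\sum_\beta\mathcal O\,H_\beta\Big)$$

is a finitely generated $\mathcal O$-module. We show that $M=0$.

Suppose not. Nakayama's lemma and the Nullstellensatz give a point $(y,\Gamma,Y_0)$ where the fiber of $M$ is nonzero. So a nonzero functional $\lambda_0$ on $\mathbb C[\Omega]$ annihilates the specialized ideal $\mathcal J_0$ and every $H_\beta(Y_0;\cdot)$.

The ideal $\mathcal J_0$ contains all polynomials vanishing to order $N$ at every $\Gamma_i$. Thus $\lambda_0$ is a finite combination of derivatives at these points, and it extends to entire functions. Define

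$$\lambda(F)=\lambda_0\big(F\,e^{\langle\Omega,Y_0Y_0^\top\rangle/2}\big).$$

The exponential is a unit modulo $\mathcal J_0$, so $\lambda$ is nonzero and annihilates $\mathcal J_0$. Its restriction to degrees less than $N$ is therefore a nonzero element of $V(y)$. Hence $0\ne P_{\lambda,j}\in\mathcal B_{N,j}$ for some $j<N$.

On the other hand, the entire function $Y\mapsto\lambda(e^{-\langle\Omega,YY^\top\rangle/2})$ has derivatives $\lambda_0(H_\beta(Y_0;\cdot))=0$ at $Y_0$. It vanishes identically, and so do its homogeneous parts. Thus $P_{\lambda,j}(YY^\top)=0$ for all $Y$. Every complex symmetric matrix of rank at most $n-1$ is some $YY^\top$, so this contradicts $(\mathrm H_N)$.

Therefore $\Omega_e$ is congruent modulo $\mathcal J$ to one finite sum $\sum_\beta c_\beta(y,\Gamma,Y)H_\beta$. Specialize to the bounded array $y$ of $Z$. The generators of $\mathcal J$ vanish when $\Omega\in Z\cap\{\Gamma_1,\dots,\Gamma_N\}$, which proves the lemma. □

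The last lemma is the version for symmetric matrices of a bound from Forbes et al. (2016), which Andrews and Forbes (2022, Theorem 1.3) sharpened for general matrices.

**Lemma 3.** *If a nonzero polynomial $P$ on $\mathrm{Sym}_p(\mathbb C)$ vanishes on all matrices of rank less than $n$, then its derivatives of orders $0,\dots,n$ span at least $2^n$ dimensions.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. For $n\ge1$, $P$ is nonconstant. Rank-one matrices span, so after a congruence $P$ depends on $s=T_{11}$. Write

$$T=\begin{pmatrix}s&v^\top\\v&S\end{pmatrix},\qquad P=s^eP_1(v,S)+\text{lower powers of }s,$$

with $e\ge1$ and $P_1\ne0$.

If $S$ has rank less than $n-1$, replacing $S$ by $S+vv^\top/s$ gives a matrix $T$ of rank less than $n$. Dividing $P$ by $s^e$ and letting $s\to\infty$ shows that $P_1(v,S)=0$.

Fix $v$ with $P_1(v,\cdot)\ne0$. Induction gives $2^{n-1}$ independent derivatives $\partial_S^\beta P_1$ of order at most $n-1$. The polynomials $\partial_S^\beta P$ and $\partial_s\partial_S^\beta P$ are then independent, as one sees from the coefficients of $s^e$ and then of $s^{e-1}$. □

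## 3 Any Number of Groups

We keep the estimator (6) and drop the restriction on $R$.

**Notations.**

1. For $x,y$ in the unit ball of $\mathbb R^p$, put $\pi(A)=(x^\top Ax,\ y^\top Ay)\in\mathbb R^2$.
2. Put $A\wedge B=\det(\pi A,\pi B)$, viewed as a polynomial in $(x,y)$. It is an injective linear image of $A\otimes B-B\otimes A$. Its norm is therefore comparable to the area of the parallelogram spanned by $A$ and $B$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all fixed $n\ge2$, $p$ and $R$, and all large $K$,*

$$\sup\mathbb E\|\hat\Theta_0-\Theta_0\|_F^2\le CK^{-c_0/R}.$$

**Remark 4.** For $p>n\ge2$ and $R\ge(n+2)b_n$, Theorems 1 and 3 give

$$\frac{c_0}R\le\alpha(n,p,R)\le\frac{2(n+1)b_n}R.$$

Passing from moments to smooth test functions by interpolation follows Wu and Yang (2020). Here it is done in projective coordinates, in which the two pencils of lines form a grid.

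*Proof.* Let $\mu,\mu'$ be feasible for (6), with intercepts $\Theta_0,\Theta_0'$. Put $\nu=\mu-\mu'$, and suppose $\|f_\nu\|_2\le\epsilon\le c$. Set $\eta=\epsilon^{c_1/R}$, where the absolute constant $c_1\le1/4$ is chosen below. We show that

$$\|\Theta_0-\Theta_0'\|_F^2\le C\eta.\tag{11}$$

For $\epsilon>c$ this bound is trivial. Then (7) and Jensen's inequality give the theorem with $c_0=c_1/4$.

We may assume $\|\Theta_0-\Theta_0'\|_F\ge\eta$. The measure $\mu$ lies on a union $Z$ of lines through $\Theta_0$, with unit directions $B_1,\dots,B_R$. Let $L$ be the line through both intercepts, with unit direction $B_0$.

Write a tilde for multiplication of a measure by $(\det\Omega)^{n/2}$, a factor bounded above and below on $\mathcal C$. Differentiating $f_\nu(ax,by,0,\dots,0)$ at $a=b=0$ and using (8) gives

$$|\tilde\nu(q\circ\pi)|\le C\|q\|\sqrt\epsilon\qquad\text{for all polynomials with }\deg q\le4R,\tag{12}$$

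where $\|q\|$ is the largest absolute coefficient.

*Step 1: reduction to a plane.* For polynomials of bounded degree, the norm of a product is comparable to the product of the norms, by compactness. We use this twice.

First, apply (12) to $\prod_{r=1}^R\big((\Omega-\Theta_0)\wedge B_r\big)^2$, which vanishes on $Z$, and integrate over $(x,y)$. This gives $\int\operatorname{dist}(\Omega,Z)^{2R}d\mu'\le C\sqrt\epsilon$, and hence

$$\int\operatorname{dist}(\Omega,Z)\,d\mu'\le C\eta.\tag{13}$$

Second, consider the polynomials $x^\top B_rx$ and the nonzero polynomials $B_r\wedge B_{r'}$, for $0\le r,r'\le R$. Taking their product shows that at some $(x,y)$ each has absolute value at least $c$ times its norm. Fix this $(x,y)$. Then $\pi$ is bi-Lipschitz on each $\operatorname{span}(B_r,B_{r'})$, and so on $Z\cup L$.

Choose orthonormal coordinates $(t,h)$ in the plane with $\pi\Theta_0=(0,0)$ and $\pi\Theta'_0=(d,0)$. Then $c\eta\le d\le C$.

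Let $\Pi$ be the nearest-point map onto $L\cap\mathcal C^+$. For $\Omega\in\mathcal C$ we have $\|\Omega-\Pi\Omega\|_F\le C\operatorname{dist}(\Omega,L)$. Given a $1$-Lipschitz function $\varphi$ on $\mathcal C^+$, the function $(\varphi-\varphi\circ\Pi)\det^{-n/2}$ on $\mathcal C$ therefore extends to a $C$-Lipschitz function $\Phi$ on $\mathrm{Sym}_p$ that vanishes on $L$.

Extend $\Phi\circ\pi^{-1}$ from $\pi(Z\cup L)$ to a $C$-Lipschitz function $\psi$ on the plane. It vanishes on $\{h=0\}$, and $|\Phi-\psi\circ\pi|\le C\operatorname{dist}(\cdot,Z)$. By (13),

$$|\nu(\varphi-\varphi\circ\Pi)|\le|\tilde\nu(\psi\circ\pi)|+C\eta.\tag{14}$$

Cutting off and mollifying changes $\psi$ by $O(\eta)$ on $\pi(\mathcal C)$. We may thus take $\psi$ smooth and supported in $\{|h|\ge\eta,\ |(t,h)|\le C\}$, with derivatives of order $k$ bounded by $C_k\eta^{-k}$.

*Step 2: interpolation.* The projection of $\mu$ lies on at most $R$ distinct lines through $(0,0)$. That of $\mu'$ lies on at most $R$ distinct lines through $(d,0)$. Give each line an affine equation with unit gradient. Let $F$ and $F'$ be the products of these equations in the first and second family. By (12),

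$$\tilde\mu(F'^2\circ\pi)+\tilde\mu'(F^2\circ\pi)\le C\sqrt\epsilon.\tag{15}$$

Call a line *flat* if its angle with $\{h=0\}$ is at most $c\eta$. For small $c$, its equation has absolute value at least $\eta/2$ on the support of $\psi$. Let $E$ be $h^{2R}$ times the equations of the flat lines in both families.

Change variables to $\sigma=t/h$ and $\sigma'=(t-d)/h$. The inverse map is $h=d/(\sigma-\sigma')$, $t=\sigma h$. The non-flat lines become $\sigma=\sigma_r$ and $\sigma'=\sigma'_r$, with $|\sigma_r|,|\sigma'_r|\le C/\eta$.

On the support of $\psi$ we have $|\sigma|,|\sigma'|\le C/\eta$ and $|\sigma-\sigma'|\ge c\eta$. So $\Psi=\psi/E$, extended by zero, is a smooth function of $(\sigma,\sigma')\in\mathbb R^2$. Its derivatives of order at most $2R$ are $O(\eta^{-AR})$, because $E$ has at most $4R$ factors and each differentiation costs a bounded power of $1/\eta$. Here $A$ is an absolute constant, which we enlarge as needed.

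Let $Q$ be the tensor-product Lagrange interpolant of $\Psi$ on the grid $\{\sigma_r\}\times\{\sigma_r'\}$, with $Q=0$ if the grid is empty. Newton's formula gives $\|Q\|\le C\eta^{-AR}$. Thus

$$q=E\cdot Q\big(t/h,\ (t-d)/h\big)$$

is a polynomial of degree at most $4R$, with $\|q\|\le C\eta^{-AR}$.

On flat lines, $q=\psi=0$. On a line $\sigma=\sigma_r$, the univariate remainder formula gives $|\Psi-Q|\le C\eta^{-AR}\prod_{r'}|\sigma'-\sigma'_{r'}|$. Multiplying by $|E|$ gives $|\psi-q|\le C\eta^{-AR}|F'|$ on the first family of lines, including $h=0$ by continuity. In the same way, $|\psi-q|\le C\eta^{-AR}|F|$ on the second family. By (12) and (15),

$$|\tilde\nu(\psi\circ\pi)|\le C\eta^{-AR}\epsilon^{1/4}\le C\eta,\qquad\text{for }c_1=1/(4A+4).$$

*Step 3: a single line.* Let $\nu_0$ be the image of $\nu$ under $\Pi$. By (14) and Step 2, $|(\nu-\nu_0)(\varphi)|\le C\eta$ for every $1$-Lipschitz $\varphi$. The map $\Omega\mapsto f_\Omega$ is Lipschitz from $\mathcal C^+$ into $L^2$, so $\|f_{\nu_0}\|_2\le C\eta$. Lemma 1 with $N=1$ gives

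$$\|\Theta_0-\Theta_0'\|_F\le\Big\|\int\Omega\,d\nu_0\Big\|_F+C\eta\le C\eta\log^C(1/\eta),$$

which implies (11). □

## 4 Critical Number of Groups

Define the critical number of groups by

$$R^*(n)=\min\{R:\ \alpha(n,p,R)<1\text{ for some }p\}.$$

**Theorem 4.** *For $n\ge2$,*

$$\max\Big\{\frac{2^n}{(n+1)(n+2)},\ \frac{\sqrt{w(n-1)}}2\Big\}\ \le\ R^*(n)\ \le\ \min\big\{2^n(n+2)!,\ (w(n)+1)^3\big\}.$$

*Moreover, $R^*(n)=2^{O(n)}$ if and only if the determinant of a general $q\times q$ matrix has border rank $2^{O(q)}$.*

**Remark 5.** To have $\alpha=1$ for every $p$, it is sufficient to have $(1+o(1))\log_2R$ observations per category. It is necessary to have $(1-o(1))\log R/\log\log R$. We do not close this gap. By Theorem 4, the order $\log R$ is the right one exactly when the determinant has singly exponential border rank, and we do not know whether it does. See Ju et al. (2026) for recent upper bounds on the rank of the determinant.

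The degeneration used below is an idea of Andrews and Forbes (2022), who reduce any element of a determinantal ideal to a product of minors.

*Proof.* The inequalities restate Theorems 1 and 2. The determinant restricted to $\mathrm{Sym}_{n+1}$ is $n$-null, which gives the "if" direction.

For the converse, constants are independent of $n$. Suppose $R^*(n)=2^{O(n)}$. Then $w=w(n)\le4R^*(n+1)^2\le2^{Cn}$.

For suitable $p$ and $j\le w$, the $n$-null forms of degree $j$ and border rank at most $w$ make up a nonempty projective variety. Invertible lower triangular matrices $U$ act on it by congruence. A connected solvable algebraic group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4). So one of these forms satisfies

$$P(UTU^\top)=P(T)\prod_iU_{ii}^{a_i}$$

for some integers $a_i$ and all $U,T$.

The matrices $UU^\top$ are dense in $\mathrm{Sym}_p(\mathbb C)$, so we may normalize $P(I)=1$. Taking $U$ diagonal shows that $a_i=2e_i$ for integers $e_i\ge0$, and that $P(\operatorname{diag}t)=\prod_it_i^{e_i}$. Since $P$ is $n$-null, at least $n+1$ of the $e_i$ are positive.

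This monomial has $\prod_i(e_i+1)$ independent derivatives. Its degree and border rank are at most $w$, so

$$\prod_i(e_i+1)\le w(w+1)\le2^{Cn}.$$

At least half of the positive $e_i$ are therefore bounded by a constant. Hence one value $e\ge1$ occurs on a set $J$ of indices with $|J|=2q\ge cn$, for all large $n$.

Taking $U$ equal to the identity outside $J\times J$ shows that $P(S\oplus I)=(\det S)^e$ for symmetric $S$ indexed by $J$. Substitute

$$S=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},$$

with $A$ a general $q\times q$ matrix. Then $(\det A)^{2e}$ has border rank at most $w$.

Cayley's identity (Caracciolo et al., 2013) states that

$$\det(\partial_A)(\det A)^k=k(k+1)\cdots(k+q-1)(\det A)^{k-1}.$$

Applying it $2e-1$ times shows that $\det A$ has border rank at most $w\le2^{Cn}$. Smaller determinants are derivatives of $\det A$, so they obey the same bound. Since $q\ge cn$, the claim follows. □
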